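\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Orthogonal Polynomials and the Instability of\\ Denoising Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Miyatake's theorem that polynomial score matching under Ornstein--Uhlenbeck flow has asymptotic variance growing exponentially along a subsequence of degrees. The proof follows a single sequence, the coefficients of the score in the orthonormal polynomials of the noised law. The variance amplifies these coefficients exponentially. They cannot decay exponentially, because the semigroup could then be run backward on the score, and this is possible only at equilibrium. The argument covers direct and operator-informed score matching together. A supplementary calculation gives the exact growth exponents, $\log 9$ and $2\log(1+2e^{-2t})$, so the operator-informed estimator is unstable at every positive time $t$.
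\end{abstract}

\section{Introduction and Background}

Suppose that data drawn from a law $\rho_0$ are perturbed by a diffusion $(X_t)_{t\ge0}$ with semigroup $(P_t)_{t\ge0}$. Reversing the diffusion requires the score $s_t=\nabla\log p_t$, where $p_t$ is the density of the law $\rho_t$ of $X_t$. Score matching \cite{Hyv} fits $s_t$ by minimizing a quadratic loss over noised samples. Operator-informed score matching (OISM) \cite{Shen} first integrates out the noise by applying $P_t$ to that loss. For the Ornstein--Uhlenbeck (OU) process
\[
  \mathrm{d}X_t=-X_t\dd t+\sqrt2\dd B_t
\]
on $\R$, the semigroup preserves polynomials of each degree. It is therefore natural to fit the score by a polynomial of degree less than $N$. Let $V_N(t)$ and $V_N^{\mathrm{OI}}(t)$ denote the asymptotic variances of the two resulting estimators. The main theorem of Miyatake \cite{Miy} says that increasing $N$ can be exponentially costly. Our purpose is to prove that theorem more simply.

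\subsection*{Main results}

\noindent\textbf{Informal Theorem 1 (Polynomial instability, after Miyatake).}
If the density of $\rho_0$ relative to the standard Gaussian is nonconstant and lies between two positive constants, then at each $t>0$,
\[
  \limsup_{N\to\infty}V_N(t)^{1/N}\ge4,
  \qquad
  \limsup_{N\to\infty}V_N^{\mathrm{OI}}(t)^{1/N}\ge4e^{-4t}.
\]

\noindent\textbf{Informal Theorem 2 (Exact growth rates).}
Under the same hypotheses, these two upper limits equal $9$ and $(1+2e^{-2t})^2$.

\medskip
The first statement is \cite[Theorems 3.1 and 3.2]{Miy}, with unchanged hypotheses and constants. The second appears to be new, and it is not used to prove the first.

\paragraph{Polynomial instability: remarks and related work.}
Koehler, Heckett, and Risteski \cite{KHR} trace the inefficiency of score matching to poor isoperimetry. Miyatake \cite{Miy} shows that a growing polynomial class causes inefficiency even for nearly Gaussian data, and that paper contains the only earlier proof we know. We owe two ideas to it: the leading term of a product of polynomials is amplified by a central binomial coefficient, and rapid approximation of the score conflicts with the entire extension given by Mehler's formula. The complex-analytic argument is attributed there to GPT-5.6 Sol. A related rigidity result is due to Alghamdi and Calmon \cite{AC}, who show that the conditional mean in a Gaussian channel is a polynomial only for Gaussian or constant inputs.

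The proof in \cite{Miy} passes through six auxiliary statements (Lemmas 3.4, 3.6, B.1, B.2, B.3 and Proposition 3.5). Ours has two, whose proofs together take less than a page. Three changes account for the difference.
\begin{itemize}
\item \textbf{One sequence replaces five.}
The earlier proof compares top fitted coefficients, approximation increments, approximation errors in two different norms, and Hermite coefficients of the score. We expand the score in the orthonormal polynomials of $\rho_t$. Every population fit is then a partial sum of one series, and the variance is a sum of squares from which we keep one term.

\item \textbf{Inverting the semigroup replaces Hermite asymptotics.}
The earlier proof continues the score to $\C$ by estimating Hermite polynomials off the real axis, using their generating function, an optimized Cauchy bound, and Stirling's formula. We observe that exponentially decaying coefficients put $s_t$ in the range of some $P_\varepsilon$. The formula that continues the density then continues the score too, and no pointwise estimate of a polynomial is needed.

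\item \textbf{Positivity replaces factorization.}
The earlier proof finds a complex zero by Hadamard's factorization theorem and then excludes it by a differential equation. We continue the log-density itself, and use only that a Fourier coefficient of a nonnegative function is bounded by its mean. This device is classical. It is the elementary last step in the usual proof of Hadamard's theorem \cite[Chapter 5]{SS}, and we write it out in full.
\end{itemize}

\paragraph{Exact growth rates: remarks and related work.}
The OISM bound in \cite{Miy} gives exponential growth only for $t<(\log4)/4$, whereas the exact rate exceeds one at every time. The constant $9$ is the growth rate of the fourth moments of normalized Hermite polynomials; see Larsson-Cohn \cite{LC} for sharp $L^p$ asymptotics. We pass from Hermite polynomials to those of $\rho_t$ by the standard comparison of Christoffel--Darboux kernels, surveyed by Simon \cite{Sim}.

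\medskip
Section~\ref{sec:setup} defines the variances, and Section~\ref{sec:ou} contains the whole proof of the instability theorem. Section~\ref{sec:heat} records the companion Fourier variance bound of \cite{Miy} in the same notation, and Section~\ref{sec:discussion} lists open questions. The appendices prove the exact rates and the Fourier bound. No result of \cite{Miy} is used in any proof. We do not revisit its bias estimates or minimax results.

\paragraph{AI usage.}
The arguments and text of this paper were produced by Claude, an AI system.

\section{Score matching in orthonormal coordinates}
\label{sec:setup}

Write $\norm{\cdot}_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$. Fix $t>0$ and a finite-dimensional space $\mathcal F$ of gradient fields. The score-matching loss of $w\in\mathcal F$ is $\ell_w=\frac12|w|^2+\dv w$. Integration by parts gives
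\[
  \int\ell_w\dd\rho_t=\tfrac12\norm{w}_{\rho_t}^2-\langle w,s_t\rangle_{\rho_t},
\]
so the population minimizer $g$ is the orthogonal projection of $s_t$ onto $\mathcal F$ in $L^2(\rho_t)$. Its normal equations read $\int Rw\dd\rho_t=0$ for all $w\in\mathcal F$, where
\[
  Rw:=\dv w+g\cdot w .
\]

Both estimators minimize the average of $P_\tau\ell_w$ over $n$ independent samples from $\rho_{t-\tau}$. The choice $\tau=0$ is direct score matching, and $\tau=t$ is OISM. Given a basis $(w_j)$ of $\mathcal F$, the asymptotic variance is defined as
\begin{equation}\label{eq:def}
  V^\tau:=\tr(A^{-1}\Sigma),\qquad
  A_{jk}:=\langle w_j,w_k\rangle_{\rho_t},\qquad
  \Sigma_{jk}:=\langle P_\tau Rw_j,P_\tau Rw_k\rangle_{\rho_{t-\tau}}.
\end{equation}
This is the definition in \cite{Miy}, whose residual vector $\psi$ has coordinates $-P_\tau Rw_j$.

A change of basis replaces $A$ and $\Sigma$ by $BAB^*$ and $B\Sigma B^*$, which leaves the trace unchanged. For a basis orthonormal in $L^2(\rho_t)$, the trace is $\sum_j\norm{P_\tau Rw_j}_{\rho_{t-\tau}}^2$. Every unit vector belongs to such a basis, so
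\begin{equation}\label{eq:test}
  \norm{P_\tau Rw}_{\rho_{t-\tau}}^2\le V^\tau\norm{w}_{\rho_t}^2,
  \qquad w\in\mathcal F.
\end{equation}

\section{Instability of polynomial scores under OU flow}
\label{sec:ou}

Now let $(P_t)$ be the OU semigroup and $\gamma=\mathcal N(0,1)$. Take $\mathcal F=\mathcal P_{N-1}$, the real polynomials of degree less than $N$, and write $g_N,R_N,V_N^\tau$ for the objects above. Thus $V_N^0=V_N(t)$ and $V_N^t=V_N^{\mathrm{OI}}(t)$.

We use the textbook description of this semigroup \cite[Section 2.7.1]{BGL}. The normalized Hermite polynomials $\phi_k=x^k/\sqrt{k!}+\cdots$ form an orthonormal basis of $L^2(\gamma)$, and $P_\varepsilon\phi_k=e^{-k\varepsilon}\phi_k$. In particular, $P_\varepsilon$ is a symmetric, injective contraction. For $\varepsilon>0$ it is given by Mehler's formula
\begin{equation}\label{eq:mehler}
  P_\varepsilon h(z)=\frac1{\sqrt{2\pi}\,\sigma}\int_\R h(y)
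  \exp\Bigl(-\frac{(y-e^{-\varepsilon}z)^2}{2\sigma^2}\Bigr)\dd y,
  \qquad \sigma^2=1-e^{-2\varepsilon}.
\end{equation}
Because $\sigma<1$, the kernel is $O(e^{-y^2/2})$ uniformly for $z$ in compact subsets of $\C$. Hence \emph{$P_\varepsilon h$ is entire for every $h\in L^2(\gamma)$}.

\smallskip
\noindent\textbf{Assumptions.}\quad
The ratio $r_0=\mathrm{d}\rho_0/\mathrm{d}\gamma$, regarded as an element of $L^\infty(\gamma)$, satisfies
\begin{equation}\label{eq:assume}
  0<m\le r_0\le M<\infty,\qquad r_0\not\equiv1 .
\end{equation}
By symmetry, $r_t:=\mathrm{d}\rho_t/\mathrm{d}\gamma$ equals $P_tr_0$. It is therefore entire, and taking absolute values in \eqref{eq:mehler} gives, for some $c=c(t)>0$,
\begin{equation}\label{eq:growth}
  m\le r_t\le M\ \text{ on }\R,
  \qquad
  |r_t(z)|\le Me^{c(\operatorname{Im}z)^2}\ \text{ on }\C .
\end{equation}
By Cauchy's estimate, $r_t'$ is bounded on $\R$. So $s_t=(\log r_t)'-x$ grows at most linearly, which justifies the integration by parts in Section~\ref{sec:setup}.

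\subsection{Direct and operator-informed score matching}

\begin{theorem}[Variance growth at a fixed time]\label{thm:main}
Under \eqref{eq:assume}, for each $t>0$,
\[
  \limsup_{N\to\infty}\frac1N\log V_N(t)\ge\log4,
  \qquad
  \limsup_{N\to\infty}\frac1N\log V_N^{\mathrm{OI}}(t)\ge\log4-4t .
\]
\end{theorem}

\subsection{Proof of the variance growth}

Let $q_k=\kappa_kx^k+\cdots$, with $\kappa_k>0$, be the orthonormal polynomials of $\rho_t$. They are complete, since the norms of $L^2(\rho_t)$ and $L^2(\gamma)$ are equivalent. We may therefore write
\[
  s_t=\sum_{k\ge0}a_kq_k,\qquad g_N=\sum_{k<N}a_kq_k,
\]
with convergence in both norms.

\begin{proposition}[Amplification of one coefficient]\label{prop:amp}
For $k\ge1$ and $\tau\in\{0,t\}$,
\[
  V_{k+1}^\tau\ge\frac m{M^2}\binom{2k}{k}e^{-4k\tau}a_k^2 .
\]
\end{proposition}

\begin{proof}
The polynomial $q_k-\kappa_k\sqrt{k!}\,\phi_k$ has degree less than $k$, so it is orthogonal to $q_k$ in $L^2(\rho_t)$. Thus
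\begin{equation}\label{eq:kappa}
  1=\kappa_k\sqrt{k!}\,\langle q_k,\phi_k\rangle_{\rho_t}\le\kappa_k\sqrt{M\,k!}\,.
\end{equation}
Next, $R_{k+1}q_k=q_k'+g_{k+1}q_k$ equals $a_k\kappa_k^2\sqrt{(2k)!}\,\phi_{2k}$ plus terms of degree less than $2k$. By \eqref{eq:test} and $r_{t-\tau}\ge m$,
\[
  V_{k+1}^\tau\ge m\norm{P_\tau R_{k+1}q_k}_\gamma^2
  \ge m\,e^{-4k\tau}a_k^2\kappa_k^4\,(2k)!\,.
\]
Now insert \eqref{eq:kappa}.
\end{proof}

\begin{lemma}[The coefficients do not decay exponentially]\label{lem:slow}
Under \eqref{eq:assume}, $\limsup_{k\to\infty}|a_k|^{1/k}\ge1$.
\end{lemma}

\begin{proof}
Otherwise $\sum_k|a_k|e^{k\varepsilon}<\infty$ for some $\varepsilon>0$. The eigenvalues of $P_\varepsilon$ on $\mathcal P_k$ are at least $e^{-k\varepsilon}$, so
\[
  \norm{P_\varepsilon^{-1}q_k}_\gamma\le e^{k\varepsilon}\norm{q_k}_\gamma\le e^{k\varepsilon}/\sqrt m .
\]
Hence $h=\sum_ka_kP_\varepsilon^{-1}q_k$ converges in $L^2(\gamma)$, and $s_t=P_\varepsilon h$. Both sides are continuous, so this holds everywhere on $\R$.

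By \eqref{eq:mehler}, $(\log r_t)'=P_\varepsilon h+x$ has an entire extension. Integrating, we extend $\log r_t$ to an entire function $u(z)=\sum_ju_jz^j$. The identity $e^u=r_t$ holds on $\R$ and therefore on $\C$. By \eqref{eq:growth}, for each $L>0$ the function
\[
  \theta\longmapsto\log M+cL^2-\operatorname{Re}u(Le^{i\theta})
\]
is nonnegative. Its $j$th Fourier coefficient, which is $-u_jL^j/2$ for $j\ge1$, is therefore bounded in modulus by its mean:
\[
  \tfrac12|u_j|L^j\le\log M+cL^2-u_0 .
\]
Letting $L\to\infty$ gives $u_j=0$ for $j\ge3$. So $u$ is a polynomial. It is bounded on $\R$ by \eqref{eq:growth}, and hence constant. Since $r_t$ has mean one under $\gamma$, we get $P_tr_0=1$. Injectivity of $P_t$ gives $r_0\equiv1$, contrary to \eqref{eq:assume}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\binom{2k}k\ge4^k/(2k+1)$, Proposition~\ref{prop:amp} and Lemma~\ref{lem:slow} give $\limsup_N(V_N^\tau)^{1/N}\ge4e^{-4\tau}$. Take $\tau=0$ and $\tau=t$.
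\end{proof}

\subsection{Exact growth rates}

Proposition~\ref{prop:amp} keeps only the top Hermite component of the residual. Comparing two consecutive cutoffs captures the other components as well, and Lemma~\ref{lem:slow} then gives the exact exponents.

\begin{theorem}[Instability at every time]\label{thm:sharp}
Under \eqref{eq:assume}, for each $t>0$,
\[
  \limsup_{N\to\infty}\frac1N\log V_N(t)=\log9,
  \qquad
  \limsup_{N\to\infty}\frac1N\log V_N^{\mathrm{OI}}(t)=2\log(1+2e^{-2t}).
\]
\end{theorem}

Appendix~\ref{app:sharp} contains the calculation.

\section{Variance of trigonometric scores under heat flow}
\label{sec:heat}

In \cite{Miy}, the instability theorem is contrasted with a variance bound on the torus (Informal Theorem 2, made precise in Proposition 4.3). We include that bound for completeness. The estimates are those of \cite{Miy}. Our only changes are to use a real basis and to replace the Schur product theorem by translation invariance.

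Let $\nu$ be the uniform law on $\T^d=(\R/2\pi\mathbb Z)^d$, let $P_t=e^{t\Delta}$, and take densities with respect to $\nu$. Put $\Lambda_N=\{k\in\mathbb Z^d:0<|k|\le N\}$ and $D=|\Lambda_N|\le(2N+1)^d$. Let $\mathcal F_N$ consist of the gradients of real trigonometric polynomials with frequencies in $\Lambda_N$, and let $g_t\in\mathcal F_N$ be the population fit at time $t$.

Write $\widehat\rho_0$ for the empirical law of $n$ independent samples from $\rho_0$, and $\widehat\rho_t$ for its evolution under heat flow. On the event
\[
  \mathcal C_N=\Bigl\{\norm{w}_{\widehat\rho_0}^2\ge\tfrac m2\norm{w}_\nu^2
  \ \text{ for all }w\in\mathcal F_N\Bigr\},
\]
the OISM estimator $\widehat s_t$ minimizes $\int\ell_w\dd\widehat\rho_t$ over $\mathcal F_N$. Off this event it is set to zero.

\begin{proposition}[Integrated Fourier variance]\label{prop:heat}
Suppose $0<m\le p_0\le M$, and put $K=D(1+2\log M)$. For all $N,n\ge1$,
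\[
  \int_0^\infty V_N^{\mathrm{OI}}(t)\dd t\le\frac Km,
  \qquad
  \E\Bigl[1_{\mathcal C_N}\int_0^\infty\norm{\widehat s_t-g_t}_{\rho_t}^2\dd t\Bigr]
  \le\frac{4MK}{m^2n},
\]
and $\mathbb P(\mathcal C_N^c)\le D\,(2/e)^{mn/(2D)}$.
\end{proposition}

See Appendix~\ref{app:heat} for the proof.

\section{Discussion and open questions}
\label{sec:discussion}

The two steps of the proof use different hypotheses. Proposition~\ref{prop:amp} needs only comparability with $\gamma$, while Lemma~\ref{lem:slow} also uses that $r_t$ comes from Gaussian smoothing. Smoothness alone would not suffice. A density ratio proportional to $e^{\cos x}$ is entire and bounded above and below on $\R$, yet the corresponding score $-x-\sin x$ has Hermite coefficients of size $O(1/\sqrt{k!})$.

Subsequences enter only through Lemma~\ref{lem:slow}. We have not determined whether the upper limits in Theorem~\ref{thm:sharp} are limits. Nor do we address the question, raised in \cite{Miy}, of finite-sample lower bounds for a degree that increases with $n$.

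\begin{thebibliography}{99}

\bibitem{AC} W.~Alghamdi and F.~P. Calmon. Polynomial approximations of conditional expectations in scalar Gaussian channels. arXiv:2102.05970, 2021.

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{Hyv} A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.}, 6:695--709, 2005.

\bibitem{KHR} F.~Koehler, A.~Heckett, and A.~Risteski. Statistical efficiency of score matching: the view from isoperimetry. In \emph{ICLR}, 2023.

\bibitem{LC} L.~Larsson-Cohn. $L^p$-norms of Hermite polynomials and an extremal problem on Wiener chaos. \emph{Ark. Mat.}, 40:133--144, 2002.

\bibitem{Miy} B.~Miyatake. Approximation families and the statistical efficiency of denoising score matching. arXiv:2610.36205, 2026.

\bibitem{NIST} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

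\bibitem{Shen} Z.~Shen, H.~Wang, M.~Riabiz, and C.~J. Oates. Operator-informed score matching for Markov diffusion models. arXiv:2406.09084.

\bibitem{Sim} B.~Simon. The Christoffel--Darboux kernel. arXiv:0806.1528, 2008.

\bibitem{SS} E.~M. Stein and R.~Shakarchi. \emph{Complex Analysis}. Princeton University Press, 2003.

\bibitem{Sze} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of the exact rates under OU flow}
\label{app:sharp}

Fix $\tau\in\{0,t\}$, and put $\lambda=1+2e^{-2\tau}$ and $[F]=\norm{P_\tau F}_\gamma$. Constants $C$ may depend on $\rho_0,m,M,t$, but not on the degree. Positivity of $P_\tau$ and the identity $\phi_j'=\sqrt j\,\phi_{j-1}$ give, for polynomials $F$ and $G$,
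\begin{equation}\label{eq:rules}
  |F|\le G\ \text{ on }\R\ \Longrightarrow\ [F]\le[G],
  \qquad
  [F']\le e^\tau\sqrt{\deg F}\,[F].
\end{equation}
The same identity gives $\norm{q_j'}_\gamma\le\sqrt{j/m}$.

In our normalization, the classical Hermite linearization formula \cite[Section 18.18]{NIST} reads
\[
  \phi_k^2=\sum_{j=0}^k\binom kj\binom{2j}j^{1/2}\phi_{2j}.
\]
Hence $[\phi_k^2]^2=\sum_jb_j^2\,4^{-j}\binom{2j}j$, where the $k+1$ numbers $b_j=\binom kj(2e^{-2\tau})^j$ sum to $\lambda^k$. Since $(2j+1)^{-1}\le4^{-j}\binom{2j}j\le1$, Cauchy--Schwarz yields
\begin{equation}\label{eq:square}
  \frac{\lambda^k}{2k+1}\le[\phi_k^2]\le\lambda^k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We must show that $\limsup_N(V_N^\tau)^{1/N}=\lambda^2$.

For the upper bound, let $j<N$. Cauchy--Schwarz in the Hermite expansions gives, pointwise,
\[
  |g_Nq_j|\le\norm{g_N}_\gamma\norm{q_j}_\gamma\sum_{i<N}\phi_i^2
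  \le\frac{\norm{s_t}_{\rho_t}}m\sum_{i<N}\phi_i^2 .
\]
By \eqref{eq:rules} and \eqref{eq:square}, $[R_Nq_j]\le\norm{q_j'}_\gamma+[g_Nq_j]\le CN\lambda^N$. Therefore
\[
  V_N^\tau\le M\sum_{j<N}[R_Nq_j]^2\le CN^3\lambda^{2N}.
\]

For the lower bound, let $k\ge1$ and $W_k=(V_k^\tau)^{1/2}+(V_{k+1}^\tau)^{1/2}$. Since $R_{k+1}w-R_kw=a_kq_kw$, applying \eqref{eq:test} at both cutoffs gives
\begin{equation}\label{eq:diff}
  |a_k|\,[q_kw]\le m^{-1/2}W_k\norm{w}_{\rho_t},
  \qquad w\in\mathcal P_{k-1}.
\end{equation}
Expand $\phi_{k-1}$ in $q_0,\dots,q_{k-1}$ and apply Cauchy--Schwarz. This gives the inequality in
\begin{equation}\label{eq:cd}
  \frac{\phi_{k-1}^2}{M}\le\sum_{j<k}q_j^2
  =\frac{\kappa_{k-1}}{\kappa_k}\bigl((q_kq_{k-1})'-2q_kq_{k-1}'\bigr),
\end{equation}
and the equality is the confluent Christoffel--Darboux formula \cite[Section 3.2]{Sze}. We have $\kappa_j\sqrt{j!}=\langle q_j,\phi_j\rangle_\gamma\le m^{-1/2}$, so \eqref{eq:kappa} gives $\kappa_{k-1}/\kappa_k\le\sqrt{Mk/m}$. Apply \eqref{eq:rules} to \eqref{eq:cd}, and then use \eqref{eq:diff} with $w=q_{k-1}$ and $w=q_{k-1}'$:
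\[
  |a_k|\,[\phi_{k-1}^2]
  \le C\sqrt k\,|a_k|\bigl(\sqrt k\,[q_kq_{k-1}]+[q_kq_{k-1}']\bigr)
  \le CkW_k .
\]
By \eqref{eq:square} and Lemma~\ref{lem:slow}, $\limsup_kW_k^{1/k}\ge\lambda$, which is the required lower bound.
\end{proof}

\section{Proof of the variance bound under heat flow}
\label{app:heat}

\begin{proof}[Proof of Proposition~\ref{prop:heat}]
The fields
\[
  w_k(x)=\frac k{|k|}\bigl(\cos(k\cdot x)+\sin(k\cdot x)\bigr),\qquad k\in\Lambda_N,
\]
form an $L^2(\nu)$-orthonormal basis of $\mathcal F_N$. Pairing $k$ with $-k$ shows that, at every point,
\[
  \sum_k|w_k|^2=D,\qquad
  \sum_k(P_t\dv w_k)^2=\sum_k|k|^2e^{-2t|k|^2}.
\]
Jensen's inequality and $\norm{g_t}_{\rho_t}\le\norm{s_t}_{\rho_t}$ therefore give
\[
  S(t):=\sum_k\norm{P_tRw_k}_{\rho_0}^2
  \le2\sum_k|k|^2e^{-2t|k|^2}+2D\norm{s_t}_{\rho_t}^2 .
\]
By the heat equation, $\norm{s_t}_{\rho_t}^2=-\frac{\mathrm d}{\mathrm dt}\int p_t\log p_t\dd\nu$ for $t>0$, and this entropy lies in $[0,\log M]$. Thus $\int_0^\infty S(t)\dd t\le K$. In the basis $(w_k)$, the matrices in \eqref{eq:def} satisfy $A\succeq mI$ and $\tr\Sigma=S(t)$. This proves the first bound.

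The measure $\widehat\rho_t$ is a mixture of translates of $\widehat\rho_0$, while $\mathcal F_N$ and $\nu$ are translation invariant. On $\mathcal C_N$, the defining inequality therefore holds with $\widehat\rho_t$ in place of $\widehat\rho_0$, for every $t$. Put $v=\widehat s_t-g_t$ and $\xi_k=\int Rw_k\dd\widehat\rho_t$. On $\mathcal C_N$, testing the empirical normal equations against $v$ gives
\[
  \frac m2\norm{v}_\nu^2\le\norm{v}_{\widehat\rho_t}^2
  =-\int Rv\dd\widehat\rho_t
  \le\norm{v}_\nu\Bigl(\sum_k\xi_k^2\Bigr)^{1/2},
\]
so $\norm{v}_{\rho_t}^2\le4Mm^{-2}\sum_k\xi_k^2$. Each $\xi_k$ is the sample mean of $P_tRw_k$, which is centered under $\rho_0$. Hence $\E\sum_k\xi_k^2=S(t)/n$, and integrating in $t$ proves the second bound.

Finally, we use the matrix Chernoff inequality \cite[Corollary 5.2]{Tro}. If $Y_1,\dots,Y_n$ are independent positive semidefinite $D\times D$ matrices of operator norm at most $b$, and $\mu=\lambda_{\min}(\sum_i\E Y_i)$, then
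\[
  \mathbb P\Bigl(\lambda_{\min}\Bigl(\sum_iY_i\Bigr)\le\frac\mu2\Bigr)\le D\,(2/e)^{\mu/(2b)} .
\]
Let $Y_i$ be the Gram matrix $(w_k\cdot w_l)_{k,l}$ evaluated at the $i$th sample. Its trace is $D$, so we may take $b=D$, and $p_0\ge m$ gives $\mu\ge mn$. Since $\mathcal C_N^c=\{\lambda_{\min}(\sum_iY_i)<mn/2\}$, the last bound follows.
\end{proof}

\end{document}
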